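# The maximal delay of the "birth of a cut" transition for smooth potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hermitian one-matrix model at a "birth of a cut", where the effective potential vanishes to order $2\nu$ at a single point outside the support of the eigenvalue density. For polynomial potentials, Eynard found that the eigenvalues enter the new cut one by one, at the half-integer values of a scaling variable $u\propto(n-N)/\ln N$. We show that for a $C^\infty$ potential the entry points exist along subsequences of $N$, are never early, and are late by at most $\nu/2$. This constant is optimal: we construct fixed $C^\infty$ potentials, analytic near the new cut, whose delay is arbitrarily close to $\nu/2$ along one subsequence and zero along another. If the support is one interval and the potential is $C^m$, with $m\ge2$, the optimal constant is $\nu/m$.

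## 1 Introduction

A large random matrix forgets most details of the weight from which it is drawn. At a critical point, only the type of the singularity is expected to matter. One such critical point is the birth of a cut, where a well of the effective potential, of order $2\nu$ and located at a point $e$ away from the support, reaches the Fermi level.

Eynard [1] described this transition for polynomial potentials with one old cut. Take $n$ eigenvalues with the weight $\mathrm e^{-NV}$, where

$$n=N+(u+o(1))\,\frac{\ln N}{2\nu\phi}\tag{1}$$

and $\phi$ is the Green function of the old support, evaluated at $e$. Then the $k$-th eigenvalue enters the well at $u=k-\frac12$. Between two entries, the rescaled eigenvalues in the well have density proportional to

$$\Delta(y)^2\prod_{i=1}^k \mathrm e^{-y_i^{2\nu}/2\nu},\tag{2}$$

where $\Delta$ is the Vandermonde determinant.

Riemann–Hilbert proofs were given by Claeys [2], Mo [3], and Bertola and Lee [4]. Growing populations are treated in [5], and $\beta$-ensembles in [6]. In these works the potential is analytic near the old cuts, and the density there is non-degenerate. Claeys expected that his assumptions on the old cut could be removed.

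Here we ask how far the rule $u=k-\frac12$ extends. We find that the law (2) survives for every $C^2$ potential with a single such well, but that the entries can be delayed. The delays are defined along subsequences of $N$, and they obey the following bounds.

| Potential | Old support | Delay in $u$ |
|---|---|---|
| real analytic | arbitrary | $0$ |
| $C^\infty$ | one interval | $0$ |
| $C^m$, $m\ge2$ | one interval | between $0$ and $\nu/m$ (optimal) |
| $C^\infty$ | arbitrary | between $0$ and $\nu/2$ (optimal) |

For instance, there is a fixed $C^\infty$ potential with an analytic quadratic well which, at $u=0.99$, is empty along one sequence of $N$ and occupied along another. The double scaling limit then does not exist.

The examples use the birth of a cut against itself. We scatter about $\ln^3N$ tiny wells in the old support, each of which classically holds slightly less than one eigenvalue. Heuristically, a true eigenvalue does not repel itself, so it is bound much more strongly than the classical charge. The wells cannot all be filled, and the vacant ones pin the Fermi level about $(\ln N)/2N$ below its classical value.

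The proofs rest on sharp bounds for Christoffel functions outside the support. Bounds of the form $N^{\pm C}$ are known in great generality [11], and strong asymptotics for non-analytic weights are known under hypotheses on the equilibrium measure [8, 9, 10]. Our problem is to find the exact exponents without such hypotheses. We borrow the splitting of the partition function from [1, 7], the discretization of potentials from [8], and Gaussian oversampling from [13]. Smooth potentials with infinitely many cuts appear in [12].

**Outline of the article:**

- Section 2 gives the definitions and the three theorems.
- Section 3 compares weighted polynomials with their classical limit.
- Section 4 constructs the critical potentials.
- Section 5 integrates out the eigenvalues of the old support.
- Section 6 deduces the delays.
- Section 7 concludes, and the appendix proves a discretization lemma.

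## 2 Setting

Let $V\in C^2(\mathbb R)$ be independent of $N$, with $V(x)/\ln|x|\to+\infty$ as $|x|\to\infty$. We consider $n$ eigenvalues with density proportional to $\Delta(x)^2\prod_i\mathrm e^{-NV(x_i)}$.

The equilibrium measure $\mu$ is a probability measure with compact support $S$. It is characterized [14] by the existence of a constant $\ell$ such that

$$\Phi(z):=2\int\ln|z-t|\,d\mu(t)+\ell,\qquad U:=V-\Phi$$

satisfy $U\ge0$ on $\mathbb R$ and $U=0$ on $S$. It has a continuous density $\rho$ (see §3.1). We say that $V$ has a **birth of order $\nu$ at $e$** if $e\notin S$, the effective potential $U$ vanishes exactly on $S\cup\{e\}$, and

$$U(x)\sim\frac{\kappa}{2\nu}(x-e)^{2\nu}\quad(x\to e),$$

with $\kappa>0$ and $\nu\ge1$ an integer.

Let $g$ be the Green function of $\overline{\mathbb C}\setminus S$ with pole at infinity, extended by $0$ on $S$. Let $\omega_z$ be the harmonic measure of this domain at $z$. We set

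$$\phi=g(e),\qquad Z=\{x\in S:\rho(x)=0\},\qquad\theta=\omega_e(Z)\in[0,1).$$

Fix a compact neighbourhood $\Sigma\subset\mathbb R$ of $S$ and a closed disc $D$ centred at $e$ and disjoint from $\Sigma$. Let $I$ be the real interval centred at $e$ with half the radius of $D$. Fix $R$ with $\Sigma\cup I\subset(-R,R)$.

**Definition.** A sequence of values $N\to\infty$ has **steps** $u_1\le u_2\le\cdots\to\infty$ if the following holds whenever (1) is satisfied with $u_k<u<u_{k+1}$, where $u_0=-\infty$. With probability tending to $1$, the interval $I$ contains exactly $k$ eigenvalues, and the law of $y_i=(\kappa N)^{1/2\nu}(x_i-e)$ tends to (2) in total variation. The **delays** are

$$d_k=u_k-\left(k-\tfrac12\right).$$

**Theorem 1.** Let $V\in C^2$ have a birth of order $\nu$. Every sequence $N\to\infty$ has a subsequence with steps, and $d_1\ge d_2\ge\cdots$.

**Theorem 2.**

(a) If $V\in C^\infty$ has a birth of order $\nu$, then every sequence with steps satisfies
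$$0\le d_k\le\nu\theta/2.$$

(b) For all $\nu$, $e>2$ and $\varepsilon\in(0,1)$, there is $V\in C^\infty$, analytic near $e$, with a birth of order $\nu$ at $e$ and $\theta>1-\varepsilon$, such that:

- along one sequence, $d_k=\nu\theta/2$ for all $k$;
- along another, $d_k=0$ for all $k$;
- for each $k$, every number in $[0,\nu\theta/2]$ is the value of $d_k$ along some sequence.

**Theorem 3.** Let $m\ge2$ be an integer.

(a) If $V\in C^m$ has a birth of order $\nu$ and $S=[-2,2]$, then every sequence with steps satisfies $0\le d_k\le\nu/m$.

(b) For all $\nu$, $e>2$ and $\varepsilon\in(0,1)$, there is such a $V$, analytic near $e$, with $d_k\ge(1-\varepsilon)\nu/m$ for all $k$ along some sequence.

In particular, Eynard's rule holds along all $N$ if $V$ is smooth and either $\theta=0$ or $S$ is an interval. The first case includes all real analytic potentials with a birth, whatever the singularities of the old cuts. This confirms the expectation in [2] for the law of the eigenvalues between steps.

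Throughout, $n-N=O(\ln N)$. The constants $C,c>0$ are independent of $N$, and $A\asymp B$ means $c\le A/B\le C$. The standard potential theory we use can be found in [15].

## 3 Classical limits

This section does not use the birth hypothesis.

### 3.1 The density

We recall the formula of [16]. The resolvent $W(z)=\int d\mu(t)/(z-t)$ satisfies the loop equation $W(z)^2=\int V'(t)\,d\mu(t)/(z-t)$. For $z=x+iy$ this reads

$$\left(W(z)-\tfrac12V'(x)\right)^2=\tfrac14V'(x)^2-\int\frac{V'(x)-V'(t)}{z-t}\,d\mu(t).$$

The right side is bounded for bounded $x$. Hence $W$ is bounded and $\Phi$ is Lipschitz on $\mathbb C$. Letting $y\to0$ gives

$$\rho=\sqrt{q_+},\qquad|U'|=2\pi\sqrt{q_-},\qquad\pi^2q(x):=\int\frac{V'(x)-V'(t)}{x-t}\,d\mu(t)-\frac{V'(x)^2}4,\tag{3}$$

where $q_\pm=\max(\pm q,0)$. The function $q$ is continuous, and it is $C^\infty$ or analytic when $V$ is. In the analytic case $Z$ is finite, so $\theta=0$.

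### 3.2 Upper bounds for weighted polynomials

To a polynomial $P$ we associate

$$f=|P|\,\mathrm e^{-N\Phi/2},\qquad v=\frac{\ln f^2}{\ln N}.$$

We call $P$ **normalized** if $\int_\Sigma|P|^2\mathrm e^{-NV}=\int_\Sigma f^2\mathrm e^{-NU}\le1$.

**Lemma 4.** Let $P=P_N$ be normalized, of degree at most $N+p$, with $p=O(\ln N)$. Fix $z\notin S$. We allow $z=\infty$ when $p=0$, and then omit the term $pg$.

(a) We have $f\le N^C\mathrm e^{pg}$ on $\mathbb C$, and
$$v(z)\le\int v\,d\omega_z+\frac{2p\,g(z)}{\ln N}.\tag{4}$$

(b) If $\omega_z$ is absolutely continuous, or if $V\in C^\infty$, then $\int v_+\,d\omega_z\to0$.

*Proof.* (a) The function $\ln f-pg$ is subharmonic and bounded above on $\overline{\mathbb C}\setminus S$, and $g\to0$ at quasi-every point of $S$. The extended maximum principle gives (4), and also $f\le f(x_1)\mathrm e^{pg}$, where $x_1$ maximizes $f$ on $S$.

Since $\Phi$ is Lipschitz, $|P|\le N^C|P(x_1)|$ on the disc of radius $1/N$ about $x_1$. By Cauchy's estimate, $|P|\ge|P(x_1)|/2$ on an interval of length $N^{-C'}$ about $x_1$. The normalization then gives $f(x_1)\le N^{C''}$.

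(b) On $S$ we have $v\le C$, and the set $\{x\in S:v(x)>\epsilon\}$ has length at most $N^{-\epsilon}$. This handles the absolutely continuous part of $\omega_z$.

Now let $V\in C^\infty$. The measure $\omega_z$ has no atoms and is absolutely continuous on the open set $\{\rho>0\}$. Its singular part is therefore carried by the non-isolated zeros of $q$ in $S$. By Fatou's lemma it suffices to prove $\limsup v(x_0)\le0$ at each such point $x_0$.

All derivatives of $q$ vanish at $x_0$. By (3), $N\rho$ and $NU$ are $O(1/N)$ on $|x-x_0|\le N^{-\epsilon}$. Thus $\tilde v(\zeta)=v(x_0+N^{-\epsilon}\zeta)$ is, up to a uniform $o(1)$, subharmonic on the unit disc. It is at most $C$, and on $[-1,1]$ it exceeds $2\epsilon$ only on a set of length $O(N^{-\epsilon})$.

Harmonic majorization in the two half-discs gives $\limsup\tilde v(\zeta)\le2\epsilon+C|\zeta|$ for non-real $\zeta$. Averaging over small circles and using Fatou's lemma, we get $\limsup v(x_0)\le2\epsilon$. Finally let $\epsilon\to0$. ∎

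### 3.3 Lower bounds for weighted polynomials

Let $\varrho\ge0$ be continuous, supported in $S$ and bounded uniformly in $N$, with $N\int\varrho$ an integer. Let $P_\varrho$ be the monic polynomial whose zeros are the points where $N\int_{-\infty}^t\varrho$ first reaches $\frac12,\frac32,\dots$. Put

$$f_0(z)=|P_\varrho(z)|\exp\left(-N\int\ln|z-t|\,\varrho(t)\,dt\right).$$

The next lemma is proved in the appendix.

**Lemma 5.**

(a) We have $f_0\le CN$ on $\mathbb R$, and $|\ln f_0|\le C_\epsilon$ at distance at least $\epsilon$ from $S$.

(b) If $\varrho=\sqrt{Q_+}$ with $Q$ bounded in $C^2_{\rm loc}$, then $f_0\le C_\epsilon$ on $\{Q\ge\epsilon\}$, and
$$\int_{-R}^Rf_0^2\le CN^{1/2}\ln N.$$

(c) If $\varrho$ is bounded in the Hölder class $C^{\gamma-1}$ near a compact interval $J$, with $\gamma>1$, then $\int_Jf_0^2\le CN^{1/\gamma}$.

The loss $N^{1/2}$ in (b) occurs only near the zeros of the density. We can therefore weight it by their harmonic measure.

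**Proposition 6.** Let $V\in C^\infty$ and $z\in\overline{\mathbb C}\setminus S$. There are polynomials of degree $N$ with

$$\int_{-R}^Rf^2\le1,\qquad f(z)^2\ge N^{-\omega_z(Z)/2-o(1)}.$$

*Proof.* Fix $\epsilon>0$. Choose a smooth function $0\le\psi\le1$, compactly supported in $\{\rho>0\}$, with $\int\psi\,d\omega_z>1-\omega_z(Z)-\epsilon$. Let $S'\not\ni z$ be a finite union of compact intervals containing $S$ in its interior. Let $b$ be continuous on $\overline{\mathbb C}$, equal to $\psi$ on $S'$, and harmonic elsewhere. Harmonic measures converge weakly as $S'\downarrow S$, so we may assume

$$b(z)>1-\omega_z(Z)-\epsilon.$$

We have $0\le b\le1$. Outside $\operatorname{supp}\psi$, the function $b$ is subharmonic, because it is nonnegative and vanishes on $S'$ there. Near $\operatorname{supp}\psi$, it is smooth up to the real axis from both sides, so its Laplacian is a bounded density on the axis. Consequently

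$$b(\zeta)=b(\infty)+\int\ln|\zeta-t|\,\big(d\tau(t)-\chi(t)\,dt\big).$$

Here $\chi\ge0$ is smooth and compactly supported in $\{\rho>0\}$, and $\tau\ge0$ is a measure on $S'$. Both have the same mass $M$, which we may take to be an integer.

Let $L=\lceil\frac14\ln N\rceil$. Take monic polynomials $T$ of degree $LM$, with zeros in $S'$, whose counting measures divided by $L$ converge weakly to $\tau$. The potential of $\tau$ is continuous. By the principle of descent,

$$\ln|T(\zeta)|\le L\int\ln|\zeta-t|\,d\tau(t)+o(L)$$

uniformly on $[-R,R]$. At $z$ the two sides differ by $o(L)$.

The density $\varrho=\rho-L\chi/N$ satisfies the hypothesis of Lemma 5(b), with $Q=q-2L\chi\rho/N+(L\chi/N)^2$. The product $P_\varrho T$ has degree $N$. For a suitable multiple of it,

$$f^2\le f_0^2\,N^{b/2+o(1)}\ \text{ on }[-R,R],\qquad f(z)^2=N^{b(z)/2+o(1)}.$$

On $S'\setminus\operatorname{supp}\psi$ we have $b=0$. On the rest of $[-R,R]$ we have $f_0\le C$ and $b\le1$. Hence $\int_{-R}^Rf^2\le N^{1/2+o(1)}$. Normalize, and let $\epsilon\to0$ slowly. ∎

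## 4 Critical potentials with traps

We build two potentials in parallel. Example I will be $C^\infty$, and for it we put $m=2$ in all formulas. Example II will be $C^m$, with one old cut.

### 4.1 Construction

Fix $\nu$, $e>2$ and $\varepsilon$, and take $R=e+1$. Let $\omega^{(0)}$ be the harmonic measure of $\overline{\mathbb C}\setminus[-2,2]$ at $e$. Choose an open interval $B_0\Subset(-2,2)$ with $\omega^{(0)}(B_0)<\varepsilon/2$, and a probability measure $\mu_0$ whose density is smooth and positive exactly on $B_0$.

Let $U_0\ge0$ be smooth, vanish exactly on $[-2,2]\cup\{e\}$, equal $(x-e)^{2\nu}$ near $e$, and equal $x^2$ near infinity. We write $\Phi_j=2\int\ln|\cdot-t|\,d\mu_j(t)$, and start from

$$V_0=U_0+\Phi_0,\qquad E_0=[-2,2]\setminus B_0,\qquad N_0'=1.$$

At stage $j\ge1$ we take a large integer $N=N_j$ and set

$$a=1-\frac1{j+1},\qquad w=N^{-a/m},\qquad\delta=\frac1{\ln N},\qquad\eta=\delta^3.$$

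The **centres** are the points $y\in\eta\mathbb Z$ with $[y-\eta,y+\eta]\subset E_{j-1}$. Each centre receives a probability measure $\sigma_y$ on $[y-w,y+w]$, a function $\tilde U_y\ge0$, and an open **cell**.

*Example I.* The measure $\sigma_y$ is the semicircle law and the cell is $|x-y|<\delta^4$. The function $2\int\ln|x-t|\,d\sigma_y(t)$ equals the parabola

$$\Pi_y(x)=2(x-y)^2/w^2+2\ln(w/2)-1$$

on $[y-w,y+w]$, and is strictly smaller elsewhere on $\mathbb R$. Take a smooth $\chi\ge0$, positive exactly on $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put

$$\tilde U_y(x)=\chi\!\left(\frac{x-y}{\delta^4}\right)\left(\Pi_y(x)-2\int\ln|x-t|\,d\sigma_y(t)\right).$$

*Example II.* The cell is $|x-y|<w$ and $\tilde U_y=0$. The measure $\sigma_y$ is a rescaled copy of a fixed smooth density that is positive exactly on $(-1,1)$.

In both cases, $E_j$ is $E_{j-1}$ with the cells removed, and

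$$\mu_j=\mu_{j-1}+\frac aN\sum_y(\sigma_y-\mu_0),\qquad V_j-\Phi_j=V_{j-1}-\Phi_{j-1}+\frac aN\sum_y\tilde U_y .$$

In Example I the singularities cancel, since

$$\tilde U_y+2\int\ln|x-t|\,d\sigma_y=\chi\,\Pi_y+2(1-\chi)\int\ln|x-t|\,d\sigma_y,$$

with $\chi$ evaluated at $(x-y)/\delta^4$. There are $O(\ln^3N)$ centres. So the norm of $V_j-V_{j-1}$, in $C^j[-3,3]$ for Example I and in $C^m[-3,3]$ for Example II, is at most

$$(\ln N)^{C_j}N^{-1}w^{-m}=(\ln N)^{C_j}N^{a-1}.$$

This tends to $0$ as $N\to\infty$ with $j$ fixed.

Let $S_i$ be the zero set of $V_i-\Phi_i$ in $[-2,2]$. It is a finite union of intervals, so the harmonic measure $\omega^{(i)}$ of its complement at $e$ is absolutely continuous. We choose $N_j>N_{j-1}'$ so large that the following hold.

1. We have $\ln N_j\ge j^2$ and $4w<\delta^4$. The above norm and the mass taken from $\mu_0$ are at most $2^{-j-1}$.
2. We have $|\Phi_j-\Phi_{j-1}|\le2^{-j}/N_{j-1}'$ on $\mathbb C$.
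3. Every point of $E_{j-1}$ is within $1/j$ of a centre.
4. The set $X_j$ of points of $[-2,2]$ within $4\delta$ of $\partial E_{j-1}$, or within $\delta^4$ of $\eta\mathbb Z$, has length at most $1/j$.
5. The union of the new cells has $\omega^{(i)}$-measure at most $2^{-j-1}\varepsilon$ for every $i<j$.

The smooth potential $V_j$ has equilibrium measure $\mu_j$, whose density has finitely many zeros in its support. By Proposition 6 we can finish the stage by choosing $N'=N_j'>N_j$ and a polynomial $P$ of degree $N'$ with

$$\int_{-R}^R|P|^2\mathrm e^{-N'\Phi_j}\le1,\qquad|P(e)|^2\mathrm e^{-N'\Phi_j(e)}\ge(N')^{-1/j}.\tag{5}$$

### 4.2 The limit potential

Let $V,\mu,\Phi$ be the limits, and let $E=\bigcap E_j$. Then $V$ is $C^\infty$ in Example I and $C^m$ in Example II. Outside $[-2,2]$ it equals $U_0+\Phi$, so it is analytic near $e$.

By condition 3, $E\subset\operatorname{supp}\mu$, and so $\operatorname{supp}\mu=\bigcap S_i=:S$. The function $V-\Phi$ is nonnegative and vanishes exactly on $S\cup\{e\}$. Hence $\mu$ is the equilibrium measure of $V$, and $V$ has a birth of order $\nu$ at $e$. In Example II, $S=[-2,2]$.

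By monotonicity in the domain, $\omega_e\ge\omega^{(i)}$ on subsets of $S$. Condition 5 gives $\omega^{(i)}(S)\to1$, so $\omega_e$ is absolutely continuous. The set $Z$ is the union of $E$ and a countable set. Therefore

$$\theta=\omega_e(E)\ge\omega^{(0)}(E)>1-\varepsilon.$$

### 4.3 The effect of the traps

A polynomial whose weighted norm is bounded must be very small at the traps. Since $a<1$, the traps are dense enough to force it to be small between them too.

**Proposition 7.** Let $N=N_j$, and let $P$ be normalized, of degree at most $N+O(\ln N)$. Then $v\le-1/m+o(1)$ uniformly on $E\setminus X_j$ as $j\to\infty$.

*Proof.* Fix $x\in E\setminus X_j$ and write $\mathcal S(z)=\sin(\pi z/\eta)$. All points of $\eta\mathbb Z$ within $3\delta+\eta$ of $x$ are centres, and $\mu_{j-1}$ has no mass within that distance. We have

$$\int\ln|z-t|\,d\sigma_y(t)=\ln\max(|z-y|,w)+O\big(\min(1,w/|z-y|)\big),$$

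and these errors sum to $O(1+w\eta^{-2})=O(1)$. The function $\sum_y\ln|z-y|-\ln|\mathcal S(z)|$ is harmonic in the disc $|z-x|<3\delta$. Also $N|\Phi-\Phi_j|\le1$ by condition 2. So there is a holomorphic function $\Gamma$ in this disc with

$$\tfrac N2\Phi=\operatorname{Re}\Gamma+a\ln\max(|\mathcal S|,w/\eta)+O(1).$$

The holomorphic function $\Psi=P\mathrm e^{-\Gamma}$ then satisfies

$$|\Psi|\asymp f\cdot\max(|\mathcal S|,w/\eta)^a.\tag{6}$$

In particular $|\Psi(z)|\le N^C\mathrm e^{a\pi|\operatorname{Im}z|/\eta}$, by Lemma 4(a).

For real $|\tau|\le w$, we integrate

$$\frac{\Psi(z)}{(z-x)\,\mathcal S(z-\tau)}\exp\left(-\frac{(1-a)(z-x)^2}{\eta\delta}\right)$$

around a rectangle. Its horizontal sides are $\operatorname{Im}z=\pm\delta$. Its vertical sides pass midway between points of $\tau+\eta\mathbb Z$, at a distance from $x$ between $\delta$ and $\delta+\eta$.

On this contour $|\mathcal S(z-\tau)|\ge c\,\mathrm e^{\pi|\operatorname{Im}z|/\eta}$. Writing $z-x=\xi+i\zeta$, we bound the integrand by

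$$N^C\exp\left(-\frac{1-a}\eta\Big[\pi|\zeta|+\frac{\xi^2-\zeta^2}\delta\Big]\right)\le N^C\mathrm e^{-(1-a)\ln^2N}.$$

This is $O(1/N)$ by condition 1. Since $|\mathcal S(x-\tau)|\le\frac\pi\eta|x-\tau-y|$ for every $y\in\eta\mathbb Z$, the residue theorem gives

$$|\Psi(x)|\le\sum_{|y-x|\le2\delta}|\Psi(y+\tau)|+O(1/N).$$

Square this, apply Cauchy–Schwarz, and average over $\tau$. The intervals $[y-w,y+w]$ lie in $S$, and $\int_Sf^2\le1$. Using (6) on these intervals, we get

$$|\Psi(x)|^2\le C\,\frac\delta{\eta w}\Big(\frac w\eta\Big)^{2a}+O(N^{-2}).$$

Finally $|\mathcal S(x)|\ge\delta$, because $x\notin X_j$. So (6) gives $f(x)^2\le(\ln N)^Cw^{2a-1}=N^{-1/m+o(1)}$. ∎

## 5 Mean field asymptotics for the partition function

We return to an arbitrary $V\in C^2$ with a birth of order $\nu$, and prove Theorem 1.

### 5.1 The Christoffel function

Define

$$\Lambda_n(z)=\max\{f(z)^2:\ P\text{ normalized},\ \deg P<n\}.$$

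This is $\mathrm e^{-N\Phi(z)}$ times the diagonal of the Christoffel–Darboux kernel of the weight $\mathrm e^{-NV}$ on $\Sigma$. Lemma 4(a), and Lemma 5(a) with $\varrho=\frac{n-1}N\rho$, give

$$|\ln\Lambda_n|\le C\ln N\quad\text{on }D.\tag{7}$$

Restricting a weight increases the diagonal of its kernel. So the one-point function of the full model is at most $\Lambda_n\mathrm e^{-NU}$. Outside $\Sigma\cup I$ we have $U\ge c(1+g)$. By Lemma 4(a), the probability of finding an eigenvalue there is $O(\mathrm e^{-cN})$. We may therefore restrict all eigenvalues to $\Sigma\cup I$.

### 5.2 The effective matrix model

Put

$$\mathcal Z_n[\varpi]=\frac1{n!}\int_{\Sigma^n}\Delta(t)^2\prod_i\varpi(t_i)\mathrm e^{-NV(t_i)}\,dt_i .$$

The probability of having $k$ eigenvalues in $I$ is proportional to

$$A_k=\frac1{k!}\int_{I^k}G_k(x)\,\Delta(x)^2\prod_i\mathrm e^{-NU(x_i)}\,dx_i,$$

where

$$G_k(x)=\frac{\mathcal Z_{n-k}\big[\prod_i(t-x_i)^2\big]}{\mathcal Z_n[1]}\prod_i\mathrm e^{-N\Phi(x_i)}.$$

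The usual formula for the one-point function of an orthogonal polynomial ensemble gives

$$G_k(x_1,\dots,x_k)=G_{k-1}(x_1,\dots,x_{k-1})\,\Lambda^\varpi_{n-k+1}(x_k).\tag{8}$$

The superscript means that the weight on $\Sigma$ is multiplied by $\varpi(t)=\prod_{i<k}(t-x_i)^2$. For fixed $k$ we have $\varpi\asymp1$ on $\Sigma$, so $\Lambda^\varpi\asymp\Lambda$.

We claim that $|(\ln\Lambda^\varpi)'|\le C\ln N$ on $I$. Let $P$ be the extremal polynomial at $x\in I$. It is a multiple of the reproducing kernel at $x$, so it is orthogonal to all competing polynomials that vanish at $x$. If $P(t)=(t-z_0)\tilde P(t)$ with $z_0\in D$, we would get

$$\int_\Sigma(t-z_0)(t-x)\,|\tilde P(t)|^2\,\varpi(t)\,\mathrm e^{-NV(t)}\,dt=0.$$

This is impossible, because $\operatorname{Re}\,(t-z_0)(t-x)>0$ on $\Sigma$.

Thus $\ln f^2$ is harmonic inside $D$. It is at most $\ln\Lambda^\varpi$, with equality at $x$, so the two functions have the same derivative at $x$. By (7) and Harnack's inequality, this derivative is $O(\ln N)$. This proves the claim.

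By (8) and the symmetry of $G_k$,

$$G_k(x)=G_k(e,\dots,e)\exp\Big(O\big(\ln N\sum_i|x_i-e|\big)\Big).$$

Substitute $x_i=e+(\kappa N)^{-1/2\nu}y_i$. Since $U\ge c(x-e)^{2\nu}$ on $I$, dominated convergence applies. It shows that, conditionally on $k$, the law of $y$ tends to (2) in total variation. It also gives $A_k\asymp G_k(e,\dots,e)N^{-k^2/2\nu}$. Hence, for each fixed $k$,

$$\boxed{\ \frac{A_k}{A_{k-1}}\asymp\Lambda_{n-k+1}(e)\,N^{-(k-1/2)/\nu}\ }\tag{9}$$

To control large $k$, note that

$$\sum_kA_k\xi^k=\frac{\det(M_\Sigma+\xi M_I)}{\det M_\Sigma},$$

where $M_\Sigma$ and $M_I$ are the $n\times n$ moment matrices of $\mathrm e^{-NV}$ on $\Sigma$ and on $I$. Both are positive definite, so this polynomial has only negative roots. By Newton's inequalities, $A_k/A_{k-1}$ decreases with $k$.

### 5.3 Result

Define

$$H_N(u)=\frac\nu{\ln N}\,\ln\Lambda_{N+\lfloor u\ln N/2\nu\phi\rfloor}(e).$$

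These functions are nondecreasing, and locally bounded by (7). By Helly's theorem, every sequence has a subsequence along which $H_N$ converges pointwise to some $H$. We claim that

$$H(u)-u\ \text{ is nondecreasing.}\tag{10}$$

Given $\epsilon>0$, a multiple $T$ of a Fekete polynomial of $S$ satisfies $\max_S|T|<1$ and $|T(e)|\ge\mathrm e^{(\phi-\epsilon)\deg T}$. On $\Sigma\cap\{|T|\ge1\}$ we have $U\ge c$. By Lemma 4(a), multiplying a normalized polynomial by $T^i$, with $i=O(\ln N)$, leaves its norm at most $1+o(1)$. Applying this to the extremal polynomial at $e$ gives $H(u')-H(u)\ge(1-\epsilon/\phi)(u'-u)$ for $u'>u$. This proves (10).

Now set

$$u_k=\inf\{u:H(u)\ge k-\tfrac12\}.\tag{11}$$

These numbers are finite and tend to infinity, and (10) gives $u_{k+1}\le u_k+1$.

Suppose that (1) holds with $u_k<u<u_{k+1}$. Compare $\Lambda$ with its values at slightly smaller and slightly larger $u$, and use that $H$ is strictly increasing. Then (9) gives $A_{k+1}/A_k\to0$ and, if $k\ge1$, $A_k/A_{k-1}\to\infty$. Since the ratios decrease, $A_k/\sum_iA_i\to1$. This proves Theorem 1. ∎

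## 6 Asymptotic regimes

Steps are unchanged on passing to a subsequence, so they are always given by (11) for some limit $H$. For a number $d\ge0$, it follows that:

- if $H(u)\le u-d$ for all $u>0$, then all $d_k\ge d$;
- if $H(u)\ge-d$ for all $u>0$, then $H(u)\ge u-d$ for all $u>0$ by (10), and all $d_k\le d$.

### 6.1 Smooth potentials

Apply (4) at $z=e$ to the extremal polynomial. This gives

$$H_N(u)\le u+\nu\int v\,d\omega_e+o(1).\tag{12}$$

If $V\in C^\infty$, Lemma 4(b) yields $H(u)\le u$. Proposition 6 yields $\Lambda_{N+1}(e)\ge N^{-\theta/2-o(1)}$, so $H(u)\ge-\nu\theta/2$ for $u>0$. This proves Theorem 2(a). ∎

### 6.2 One old cut

Let $S=[-2,2]$ and $V\in C^m$. Then $\omega_e$ is absolutely continuous, so again $H(u)\le u$.

The resolvent $W$ is bounded, and its boundary values on $(-2,2)$ have real part $V'/2\in C^{m-1}$. By Privalov's theorem, $\rho\in C^{\gamma-1}_{\rm loc}(-2,2)$ for every $1<\gamma<m$.

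Let $L=\lceil\epsilon\ln N\rceil$, and take the multiple of $(x^2-4)^LP_\rho(x)$ for which $f=|x^2-4|^Lf_0$. Where $|x^2-4|\le\mathrm e^{-1/\epsilon}$, Lemma 5(a) gives $f\le C$. On the rest of $\Sigma$ we use Lemma 5(a) outside $S$ and Lemma 5(c) inside $S$. We obtain

$$\int_\Sigma f^2\le N^{1/\gamma+C\epsilon+o(1)},\qquad f(e)^2\ge N^{-C\epsilon-o(1)},$$

with $C$ independent of $\epsilon$. The degree is $N+2L$. Letting $\epsilon\to0$ and $\gamma\to m$ gives $H(u)\ge-\nu/m$ for $u>0$. This proves Theorem 3(a). ∎

### 6.3 The examples

Take $N=N_j$. Since $\omega_e$ is absolutely continuous, $\omega_e(X_j)\to0$. Proposition 7 and Lemma 4(b) give $\int v\,d\omega_e\le-\theta/m+o(1)$. By (12),

$$H(u)\le u-\nu\theta/m.$$

For Example II this proves Theorem 3(b). For Example I, where $m=2$, it matches the bound of §6.1. Thus $H_{N_j}(u)\to u-\nu\theta/2$ for $u>0$, and all delays along $N_j$ equal $\nu\theta/2$.

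Next take $N=N_j'$ in Example I. Condition 2 gives $N|\Phi-\Phi_j|\le1$, so (5) implies $\Lambda_{N+1}(e)\ge N^{-o(1)}$. Hence $H_{N_j'}(u)\to u$ for $u>0$, and all delays along $N_j'$ vanish.

Finally, fix $k$ and $d\in[0,\nu\theta/2]$, and put $u=k-\frac12+d$. Replacing $N$ by $N+1$ changes the weight on $\Sigma$ by a bounded factor and increases the allowed degree. Therefore $H_{N+1}(u)\ge H_N(u)-o(1)$.

The sequence $H_N(u)$ descends from $u+o(1)$ to $u-\nu\theta/2+o(1)$ infinitely often, so every value in between is a limit point. In particular, some limit $H$ has $H(u)=k-\frac12$. Then (10) and (11) give $d_k=d$. This proves Theorem 2(b). ∎

### 6.4 Orthogonal polynomials

Let $h_N$ be the squared norm of the monic orthogonal polynomial of degree $N$ for the weight $\mathrm e^{-NV}$ on $\mathbb R$. In [1] one has $h_N\sim2\pi\mathrm e^{-N\ell}$. For smooth potentials this can fail by a power of $N$.

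**Corollary 8.** For every $V\in C^\infty$ with $V(x)/\ln|x|\to+\infty$, critical or not,

$$N^{-o(1)}\le h_N\,\mathrm e^{N\ell}\le N^{\omega_\infty(Z)/2+o(1)}.$$

In Example I the upper bound is an equality along $N_j$, and $\omega_\infty(Z)\to1$ as $\varepsilon\to0$.

*Proof.* The quantity $h_N\mathrm e^{N\ell}$ is the minimum of $f(\infty)^{-2}\int_{\mathbb R}f^2\mathrm e^{-NU}$ over polynomials of degree $N$. Lemma 4 at $z=\infty$ gives the lower bound. Proposition 6 with $R$ large gives the upper bound, since the region $|x|>R$ is negligible by Lemma 4(a).

In Example I, Harnack's inequality in $\overline{\mathbb C}\setminus[-2,2]$ gives $\omega_\infty\le C\omega_e$, with $C$ depending only on $e$. So $\omega_\infty$ is absolutely continuous and $\omega_\infty(Z)\ge1-C\varepsilon$. Equality along $N_j$ follows from Proposition 7 and Lemma 4. ∎

## 7 Conclusion

The birth of a cut has two universal features, and they are not equally robust. The finite matrix model in the new well persists for all $C^2$ potentials with a single birth. The half-integer entry points do not persist even for $C^\infty$ potentials.

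For $C^\infty$ potentials the delay is at most $\nu/2$ times the harmonic measure of the set where the old density vanishes, and our example attains this value. Rescaling or translating $u$ cannot repair the rule, since the same potential has no delay along another sequence. With one old cut and $m$ derivatives, the optimal bound is $\nu/m$.

We have not described the crossover exactly at a step. Nor have we found the optimal bounds for finitely smooth potentials with arbitrary support.

## Appendix: Proof of Lemma 5

Let $F(t)=N\int_{-\infty}^t\varrho$ and $s=\lfloor F+\frac12\rfloor-F$. Then $|s|\le\frac12$, the function $s$ vanishes outside $[-R,R]$, and

$$\ln f_0(z)=\int\ln|z-t|\,ds(t).$$

The function $N\varrho s$ has the bounded primitive $-\frac12\operatorname{dist}(F,\mathbb Z)^2$. So on any interval, for $G$ of bounded variation,

$$\Big|\int G\,N\varrho s\,dt\Big|\le\sup|G|+\operatorname{Var}G.\tag{A1}$$

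For real $x$ and $\lambda>0$ put

$$L_\lambda(x)=\int\ln\max(|x-t|,\lambda)\,ds(t)=\int_{|t-x|>\lambda}\frac{s(t)}{x-t}\,dt.$$

The zeros of $P_\varrho$ contribute negatively to $\ln f_0(x)-L_\lambda(x)$. Hence

$$\ln f_0(x)\le L_\lambda(x)+2N\lambda\max_{|t-x|\le\lambda}\varrho(t).\tag{A2}$$

**Proof of (a).** Taking $\lambda=1/N$ in (A2) gives $f_0\le CN$. If $\operatorname{dist}(z,S)\ge\epsilon$, replace $\ln|z-t|$ by $\ln\max(|z-t|,\epsilon)$ and integrate by parts. This gives $|\ln f_0(z)|\le R/\epsilon$.

**An estimate off the axis.** In the upper half-plane, $f_0$ is the modulus of $\mathcal F(z)=\exp\int s(t)\,dt/(z-t)$. Since $|s|\le\frac12$, we have $\operatorname{Re}\mathcal F\ge0$. Also $|\mathcal F(i)|\le C$.

By the Herglotz representation, on $|\operatorname{Re}z|\le R+1$, $0<\operatorname{Im}z\le1$, the function $i\mathcal F$ is a bounded function plus the Cauchy transform of a measure of bounded mass. For $0<r\le1$, Minkowski's inequality therefore gives

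$$\int_{-R-1}^{R+1}f_0(x+ir)^2\,dx\le C/r.\tag{A3}$$

The bound $|s|\le\frac12$ also gives directly

$$|L_r(x)-\ln f_0(x+ir)|\le C,\qquad|\partial_x\ln f_0(x+ir)|\le C/r.\tag{A4}$$

**Proof of (b).** We first show that

$$\ln f_0(x)\le L_\delta(x)+C\quad\text{if }\ \delta|Q'|\le\tfrac12|Q(x)|\text{ on }[x-\delta,x+\delta].\tag{A5}$$

If $Q(x)\le0$, then $\varrho$ vanishes on this window and (A2) applies. Otherwise $\varrho\asymp\varrho(x)$ on the window, and $1/\varrho$ has variation at most $C/\varrho(x)$. Use (A2) with $\lambda=\min(\delta,1/(N\varrho(x)))$. Then bound $L_\lambda-L_\delta$ by (A1), with $G(t)=1/(N\varrho(t)(x-t))$. This proves (A5). With $\delta$ fixed, it gives the bound on $\{Q\ge\epsilon\}$.

Now take $r=N^{-1/2}$, and let $B\ge1$ bound $|Q''|$ on $[-R-2,R+2]$. There are two cases.

*Case 1: $|Q'(x)|<4Br$.* If $|Q(x)|\ge10Br^2$, use (A5) with $\delta=r$. Otherwise $Q\le15Br^2$ on $[x-r,x+r]$, and we use (A2) with $\lambda=r$. Either way, $\ln f_0(x)\le L_r(x)+C$.

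*Case 2: $|Q'(x)|\ge4Br$.* By symmetry assume $Q'(x)>0$. On $[x-r,x+r]$ we have $Q'/Q'(x)\in[\frac34,\frac54]$, so $\varrho$ is nondecreasing there. Put

$$\delta=\min\Big(r,\frac{|Q(x)|}{3Q'(x)}\Big).$$

Let $\lambda$ be the least number in $[\delta,r]$ with $N\lambda\varrho(x+\lambda)\ge1$, or $\lambda=r$ if there is none. Then $\lambda\ge\max(\delta,c/N)$. Moreover $\ln f_0(x)\le L_\lambda(x)+C$, by (A5) if $\lambda=\delta$ and by (A2) otherwise.

If $\lambda<r$, the function $1/(N\varrho(t)(t-x))$ is decreasing and at most $1$ on $[x+\lambda,x+r]$. By (A1), this interval contributes $O(1)$ to $L_\lambda-L_r$. The interval $[x-r,x-\lambda]$ contributes at most $\frac12\ln(r/\lambda)$. Hence

$$f_0(x)^2\le C\,\frac r\lambda\,f_0(x+ir)^2 .$$

Cut $[-R,R]$ into intervals $J$ of length $r$, allowing the last one to overshoot. If $J$ contains a point of Case 2, then $Q'$ has constant sign and varies by a bounded factor on $J$. So $\delta\ge c|x-x_0|$ at such points, where $x_0$ minimizes $|Q|$ on $J$. Since

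$$\int_J\frac{r\,dx}{\max(|x-x_0|,1/N)}\le Cr\ln N,$$

the second bound in (A4) gives $\int_Jf_0^2\le C\ln N\int_Jf_0(x+ir)^2\,dx$ for every $J$. Sum over $J$ and apply (A3).

**Proof of (c).** Take $r=N^{-1/\gamma}$ and $x\in J$. The Taylor polynomial $T$ of $N\varrho$ at $x$ has degree at most $\gamma$, and $|N\varrho-T|\le C/r$ on $[x-r,x+r]$. Put

$$M(\tau)=\tau\max_{|t-x|\le\tau}|T(t)|,$$

and let $\lambda$ be the largest number in $(0,r]$ with $M(\lambda)\le1$. By (A2), $\ln f_0(x)\le L_\lambda(x)+C$.

Suppose $\lambda<r$, and let $\lambda\le\tau\le r$, so that $M=M(\tau)\ge\tau/\lambda$. By Remez's inequality, the part of $[x-\tau,x+\tau]$ where $\tau|T|\le M^{1/2}$ has length at most $C\tau M^{-1/2\gamma}$. The rest is a bounded number of intervals on which $T$ is monotone. On these we write

$$s=\frac{N\varrho s}T+O\Big(\frac1{r|T|}\Big)$$

and apply (A1); they contribute $O(\tau M^{-1/2})$ to the integral of $s$. Thus

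$$\Big|\int_x^{x\pm\tau}s(t)\,dt\Big|\le C\tau\,(\lambda/\tau)^{1/2\gamma}.$$

Integration by parts gives $|L_\lambda(x)-L_r(x)|\le C$. So $f_0(x)\le Cf_0(x+ir)$ by (A4), and (A3) completes the proof. ∎

## References

[1] B. Eynard, *Universal distribution of random matrix eigenvalues near the "birth of a cut" transition*, J. Stat. Mech. (2006) P07005; math-ph/0605064.

[2] T. Claeys, *The birth of a cut in unitary random matrix ensembles*, IMRN (2008); arXiv:0711.2609.

[3] M. Y. Mo, *The Riemann–Hilbert approach to double scaling limit of random matrix eigenvalues near the "birth of a cut" transition*, IMRN (2008); arXiv:0711.3208.

[4] M. Bertola, S. Y. Lee, *First colonization of a spectral outpost in random matrix theory*, Constr. Approx. 30 (2009); arXiv:0711.3625.

[5] M. Bertola, S. Y. Lee, M. Y. Mo, *Mesoscopic colonization of a spectral band*, arXiv:0904.1171.

[6] C. Fan, A. Guionnet, Y. Song, A. Wang, *Convergence of eigenvalues to the support of the limiting measure in critical β matrix models*, arXiv:1402.1796.

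[7] G. Bonnet, F. David, B. Eynard, *Breakdown of universality in multi-cut matrix models*, J. Phys. A 33 (2000) 6739–6768.

[8] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Math. 1569, Springer, 1994.

[9] K. T.-R. McLaughlin, P. D. Miller, *The $\bar\partial$ steepest descent method for orthogonal polynomials on the real line with varying weights*, arXiv:0805.1980.

[10] S. A. Denisov, M. L. Yattselev, *Asymptotics of polynomials orthogonal on an interval with varying weights*, arXiv:2608.05236.

[11] G. Marinescu, D.-V. Vu, *Bergman kernel functions associated to measures supported on totally real submanifolds*, J. Reine Angew. Math. (2024).

[12] A. B. J. Kuijlaars, K. T.-R. McLaughlin, *Long time behavior of the continuum limit of the Toda lattice, and the generation of infinitely many gaps from $C^\infty$ initial data*, Comm. Math. Phys. 221 (2001).

[13] G. Schmeisser, F. Stenger, *Sinc approximation with a Gaussian multiplier*, Sampl. Theory Signal Image Process. 6 (2007).

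[14] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, *New results on the equilibrium measure for logarithmic potentials in the presence of an external field*, J. Approx. Theory 95 (1998).
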